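# AVERAGE DERIVATIVE ESTIMATION WITH MANY MISMEASURED REGRESSORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the average derivative in a single-index model whose $d$ regressors are each observed twice with classical error. The link, the regressor distribution and the error distribution are unknown. The errors do not shrink and may be Gaussian. Our main assumptions are a Lipschitz link with nonzero average slope, concentration of quadratic forms in the regressors and errors, and $(\log n)^A\le d\le n^\kappa$, where $A$ is a large absolute constant and $\kappa<1/2$. For all index vectors outside a model-dependent set of very small Gaussian measure, our estimator has Euclidean error of order at most $n^{C/\log d}\sqrt{d/n}$. If $d$ grows like a power of $n$, however small, and the regression noise is nondegenerate, each coordinate is $\sqrt n$-consistent and asymptotically normal. For i.i.d. errors with any centered sub-exponential density, we prove a minimax lower bound of the same form, with a different constant in the exponent. Thus, in this range, the parametric rate is attainable at typical index vectors if and only if $\log n=O(\log d)$.

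## 1. Introduction

Average derivatives summarize marginal effects and identify the coefficients of index models up to scale (Powell, Stock and Stoker, 1989). They are especially attractive under measurement error, because Gaussian errors allow a finitely smooth regression function to be estimated only at a logarithmic rate (Fan and Truong, 1993).

Fan (1995) obtained a $\sqrt n$ rate for the density weighted average derivative under known ordinary smooth errors. Dong, Otsu and Taylor (2021) treated unknown and supersmooth errors; see also Dong and Sasaki (2022). These results need a regression function and a regressor density that are smooth enough to offset the error. For Gaussian errors, Dong, Otsu and Taylor require an infinite series in their derivatives to have finite variance. Other routes to $\sqrt n$ assume a polynomial regression (Hausman, Newey, Ichimura and Powell, 1991), linear conditional means among the regressors (Carroll and Li, 1992), an exact extrapolation function (Yang, Tong and Li, 2016), or an error variance that tends to zero (Evdokimov and Zeleneev, 2026).

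Dong, Otsu and Taylor point out that measurement error aggravates the curse of dimensionality. We show that in an index model with typical coefficients, dimension works in the opposite direction. If the regressors and errors are concentrated and the link is Lipschitz with nonzero average slope, then $d\asymp n^{\kappa}$ regressors yield the parametric rate for any $\kappa\in(0,1/2)$. None of the restrictions in the previous paragraph is needed, and the regressors may be dependent and discrete. We also show that polynomially many regressors are necessary, whether the errors are ordinary smooth or supersmooth.

The closest earlier idea is that most projections of a high-dimensional vector are nearly Gaussian (Diaconis and Freedman, 1984; Bobkov, Chistyakov and Götze, 2020) and have nearly linear conditional means (Hall and Li, 1993; Steinberger and Leeb, 2018). Li and Yin (2007) used it to justify, approximately, linear corrections for measurement error in dimension reduction. The error bounds in such approximations are at best a fixed power of $1/d$, which exceeds $n^{-1/2}$ when $d$ is a small power of $n$. Our main step is to show that fitting a *misspecified* polynomial link of degree $K$ reduces the bias to $d^{-cK}$, however poorly the polynomial approximates the link. Correcting this polynomial for measurement error costs only a factor $C^K$. Our lower bound shows that a cost of this form is unavoidable.

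Section 2 presents the estimator and the results. The proofs are in the Appendix.

## 2. Main result

### 2.1. Setup and estimator

Consider the model
$$
Y=g(\beta^\top X^*)+u,\qquad E[u|X^*]=0,\qquad X=X^*+\epsilon,\qquad X^r=X^*+\epsilon^r, \tag{1}
$$
where $X^*\in\mathbb R^d$ is unobserved and has covariance matrix $\Sigma$. The model may change with $n$. The parameter of interest is the unweighted average derivative
$$
\theta=\lambda\beta,\qquad \lambda=E[g'(\beta^\top X^*)].
$$
We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|_p$ for $L^p$ norms, $N$ for a standard normal variable, and $\mathcal P_k$ for the polynomials of degree at most $k$.

Set $K=\lceil15\log n/\log d\rceil$. For $b\in\mathbb R^d$, let $S_b=b^\top X^*$ and let $\pi_b$ minimize $E[(Y-q(S_b))^2]$ over $q\in\mathcal P_K$. Define
$$
T(b)=bE[\pi_b'(S_b)]+\Sigma^{-1}\Psi(b),\qquad \Psi(b)=E[X^*\{Y-\pi_b(S_b)\}]. \tag{2}
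$$
This is an augmented average derivative, as in Hirshberg and Wager (2018), with a Gaussian working score. For Gaussian $X^*$, Stein's identity gives $T(b)=\theta$ (cf. Brillinger, 1983).

Only polynomial moments enter (2). We recover them by the moment form of Kotlarski's (1967) identity, as in Hausman, Newey, Ichimura and Powell (1991). Let $W=b^\top X$ and $V=b^\top(X-X^r)$. Working with formal power series in $z$ truncated after degree $2K$, put
$$
\Phi_U(z)=E[Ue^{zW}],\qquad H(z)=\exp\Big(-\int_0^z\Phi_V/\Phi_1\Big).
$$
Under Assumption M (1) below, $\Phi_V/\Phi_1$ is the logarithmic derivative of $E[e^{zb^\top\epsilon}]$. Hence
$$
\Phi_1H=E[e^{zS_b}],\qquad \Phi_YH=E[Ye^{zS_b}],\qquad \Phi_{X^r}H=E[X^*e^{zS_b}]. \tag{3}
$$
Also, $\Sigma=E[X^rX^\top]$ and $E[X^*Y]=E[X^rY]$. Replacing the expectations of observables by averages $\hat E$ over a block of observations defines $\hat\Sigma$, $\hat\Psi(b)$ and $\hat T(b)$. An estimate is set to zero if a required inverse does not exist. Both $T$ and $\hat T$ are unchanged when $b$ is multiplied by a nonzero scalar.

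Split the sample into blocks $0,\dots,K$ of size $m=\lfloor n/(\log n)^2\rfloor$ and a block $K+1$ containing the rest. Let $\hat\theta_0=\hat\Sigma^{-1}\hat E[X^rY]$ be the linear instrumental variable estimator on block $0$. With $\hat T_k$ computed on block $k$, our estimator is
$$
\hat\theta=\hat\theta_{K+1},\qquad\text{where }\ \hat\theta_k=\hat T_k(\hat\theta_{k-1}).
$$
It requires no bandwidth and no numerical optimization.

### 2.2. Asymptotic properties

Fix $L\ge1$ and $\kappa\in(0,1/2)$. Let $A$ be the absolute constant chosen in Appendix A, and let $s_0^2=\operatorname{tr}\Sigma/d$.

**Assumption M.**

**(1):** *The data are $n$ i.i.d. copies of $(Y,X,X^r)$ satisfying (1), and $E[u^4|X^*]\le L$. The vectors $X^*,\epsilon,\epsilon^r$ have mean zero, and $(Y,X^*),\epsilon,\epsilon^r$ are mutually independent.*

**(2):** *$\Sigma\succeq I/L$. Each $Z\in\{X^*,\epsilon,\epsilon^r\}$ satisfies $\operatorname{Var}(Z)\preceq LI$ and*
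$$
\|Z^\top BZ-E[Z^\top BZ]\|_p\le Lp^2|B|\quad\text{for all matrices }B\text{ and all }p\ge2 .
$$

**(3):** *$g$ is Lipschitz, $g'$ is a fixed Borel version of its derivative, $|g(0)|\le L$, $\sup|g'|\le L$, and $|E[g'(s_0N)]|\ge1/L$.*

**(4):** *$(\log n)^A\le d\le n^\kappa$.*

The errors need not be symmetric or identically distributed. Their characteristic functions may vanish, and some regressors may be measured exactly. The inequality in (2) holds for independent sub-exponential coordinates (Götze, Sambale and Sinulis, 2021) and under a Poincaré inequality. It is preserved by bounded linear maps, and it excludes pervasive common factors. Condition (3) covers the censored regression link and binary choice with a bounded disturbance density, provided the average slope does not vanish.

We measure sets of index vectors by $\nu=N(0,I/d)$, under which the direction of $\beta$ is uniform and $|\beta|$ is close to one. For independent regressors, an explicit condition can be used instead.

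**Assumption I.** *Assumption M holds with $s_0^2$ replaced by $\beta^\top\Sigma\beta$. The coordinates of $X^*$ are independent with densities bounded by $L$, the coordinates of $\epsilon$ are independent, $|\beta|=1$, and $\max_j|\beta_j|\le d^{-2/5}$.*

**Theorem 1.** *Suppose Assumption M holds and $n$ is large. There is a set $\mathcal R\subset\mathbb R^d$, depending only on the link and the laws of $X^*$ and $\epsilon$, with $\nu(\mathcal R^c)\le\exp(-d^{2/A}/2)$, such that for every $\beta\in\mathcal R$ and $t\ge1$,*
$$
P\Big(|\hat\theta-\theta|>t\,n^{C/\log d}\sqrt{d/n}\Big)\le t^{-2}+o(1). \tag{4}
$$
*The constant $C$ and the $o(1)$ sequence depend only on $(L,\kappa)$. The bound (4) also holds for every $\beta$ satisfying Assumption I.*

The factor $n^{C/\log d}$ is always $n^{o(1)}$, and it is bounded when $d$ is a power of $n$. In that case normal inference is available.

**Theorem 2.** *In either setting of Theorem 1, suppose also that $d\ge n^{\kappa_0}$ for some $\kappa_0>0$ and that $E[u^2|X^*]\ge1/L$. Then for every sequence of unit vectors $v$ there are constants $\sigma_n$, bounded away from zero and infinity, such that*
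$$
\sqrt n\,v^\top(\hat\theta-\theta)/\sigma_n\xrightarrow{d}N(0,1).
$$

There is no need to estimate $\sigma_n$. If $\hat\theta$ is computed on a fixed number (at least two) of equal, disjoint subsamples, the usual Student interval for $v^\top\theta$ is asymptotically exact, as in Ibragimov and Müller (2010).

Some restriction on $\beta$ is necessary. Fix any unit $\beta$, standard Gaussian errors, $Y\in\{-1,1\}$ and $g(x)=(\sin x+\omega^{-1}\sin\omega x)/4$. Consider the regressor densities $f_\pm(x)\propto\{1\pm\cos(\omega\beta^\top x)/5\}e^{-|x|^2/2}$. As $\omega\to\infty$, the difference of the two values of $\theta$ tends to $\beta/20$. However, $\cos\omega x$ and $g(x)\cos\omega x$ contain only frequencies of at least $\omega-1$, so the two laws of the data merge in total variation. At a given $\beta$, therefore, no estimator is even uniformly consistent under Assumption M with $L$ large.

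We next show that the extra factor in (4) is intrinsic. A *structure* consists of a link, a law for $X^*$ and, for each $\beta$, a conditional law of $u$.

**Theorem 3.** *Let all coordinates of $\epsilon$ and $\epsilon^r$ be i.i.d. with a fixed, known, centered sub-exponential density $Q$, and let $L$ be large enough given $Q$. Suppose $\log n\le d\le n^\kappa$, and put $k_n=\log n/\log(ed/\log n)$. There is $c=c(Q,\kappa)>0$ such that, for large $n$ and every estimator $\tilde\theta$, some structure satisfying Assumption M (1)–(3) has*
$$
\int P_\beta\Big(|\tilde\theta-\theta|>c\,e^{ck_n}\sqrt{d/n}\Big)\,d\nu(\beta)\ge\frac13 .
$$
*In this structure $Y$ is binary, and the link and regressor density are infinitely differentiable.*

The structure does not depend on $\beta$, so the bound cannot be avoided by discarding a small set of index vectors. For errors as in Theorem 3, let $R_{n,d}$ be the infimum of those $r$ for which some estimator satisfies $\int P_\beta(|\tilde\theta-\theta|>r)\,d\nu\le1/4$ for all structures obeying Assumption M (1)–(3). Since $k_n\ge\log n/\log d$, Theorem 3 and Theorem 1 with $t=3$ give the following.

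**Corollary.** *For $(\log n)^A\le d\le n^\kappa$ and large $n$,*
$$
c\,n^{c/\log d}\sqrt{d/n}\ \le\ R_{n,d}\ \le\ 3\,n^{C/\log d}\sqrt{d/n}.
$$
*In particular, in this range $R_{n,d}=O(\sqrt{d/n})$ if and only if $\log n=O(\log d)$.*

The rate has the same form for Laplace and Gaussian errors. It is also not monotone in $d$: the whole vector $\theta$ can be estimated more accurately with $e^{\sqrt{\log n}}$ regressors than with $(\log n)^A$. When $d\asymp\log n$, Theorem 3 shows that a power of $n$ is lost.

We have not determined the sharp constant in the exponent, and we do not claim the lower bound for the smaller class in Assumption I. The constants $A$ and $15$ are chosen to simplify the proofs and are not recommendations for practice.

## Appendix A. Proof of Theorems 1 and 2

The estimator is scale equivariant, so we take $s_0=1$, enlarging $L$ if necessary. Constants $C,c>0$ depend only on $(L,\kappa)$, and $n$ is large. Put
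$$
M=\lceil d^a\rceil,\qquad \rho=d^{-1/12}.
$$
The symbol $\Lambda\geq 1$ denotes a factor bounded by a power of $M$ whose exponent is absolute and does not depend on $a$. It may change from line to line. We fix $a>0$ so small that $M$ and each of the finitely many factors $\Lambda$ below are at most $d^{1/1000}$, and set $A=2/a$. Then $M\ge(\log n)^2$, $30\le K=o(\log n)$ and $C^K=n^{o(1)}$.

Let $\langle F,G\rangle=E[F(N)G(N)]$, with norm $\|\cdot\|_\gamma$ and orthonormal Hermite basis $h_l$. Write $F_l=\langle F,h_l\rangle$ and $F_{>k}=F-\sum_{l\le k}F_lh_l$. We use the standard facts
$$
e^{zx-z^2/2}=\sum_l\frac{z^lh_l(x)}{\sqrt{l!}},\qquad h_l'=\sqrt l\,h_{l-1},\qquad |h_l(0)|\le1,\qquad |h_l(x)|\le2^l(1+|x|)^l .
$$
The last bound and $\|xq\|_\gamma\le2\sqrt{k+1}\|q\|_\gamma$ for $q\in\mathcal P_k$ give
$$
\|h_kh_l\|_\gamma\le M^l\qquad(k,l\le M). \tag{5}
$$
We also use hypercontractivity (Janson, 1997, Chapter 5): a polynomial $P$ of degree at most $l$ in Gaussian variables satisfies $\|P\|_p\le(p-1)^{l/2}\|P\|_2$ for $p\ge2$. By Minkowski's inequality this extends to vector-valued $P$.

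Let $S=S_\beta$, $\mu_l=E[h_l(S)]$, $\eta_l=E[X^*h_l(S)]$ and $\mathcal B=\{b:|b-\beta|\le d^{-1/5}\}$. Let $s^2=E|X|^2/d$, or $s^2=E(\beta^\top X)^2$ under Assumption I, so that $1\le s\le C$. From now on $Z$ stands for either $X^*$ or $X/s$. Call $\beta$ *regular* if $1/2\le|\beta|\le2$ and the following hold.

- **(R1)** $|E[h_l(b^\top Z)]|\le\rho^l$ for $1\le l\le M$, all $b\in\mathcal B$ and both choices of $Z$.
- **(R2)** $|\eta_l|\le\min(d^{-2/9},\rho^l)$ for $2\le l\le M$.
- **(R3)** $\|E[X^*X^{*\top}h_l(S)]-1\{l=2\}\sqrt2\,\Sigma\beta\beta^\top\Sigma\|_{\rm op}\le\rho$ for $1\le l\le M$.
- **(R4)** $|E[F_{>M}(S)]|+|E[X^*F_{>M}(S)]|\le e^{-M}$ for $F\in\{g',gh_0,\dots,gh_M\}$.

Let $\mathcal R$ be the set of regular vectors. By Lemmas 2 and 3, it suffices to prove both theorems for regular $\beta$.

**Proof of Theorem 1.** Since $g_1=E[g'(N)]$, Assumption M (3) and Lemma 4 give $|g_1|,|\lambda|\ge c$. Let $J$ be the Jacobian of $T$ at $\beta$. By Lemma 4 and Taylor's theorem, for $b=\beta+\delta\in\mathcal B$,
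$$
|T(b)-\theta-J\delta|\le CK^{c_0}|\delta|^2+n^{-1},\qquad |T(b)-\theta|\le d^{-1/13}|\delta|+n^{-1}. \tag{6}
$$
Put $b_0=\hat\theta_0/g_1$, $b_k=\hat\theta_k/\lambda$ for $k\ge1$, and $\delta_k=b_k-\beta$. Scale invariance gives $\hat\theta_k=\hat T_k(b_{k-1})$. Let $e_k=\hat T_k(b_{k-1})-T(b_{k-1})$.

Apply Lemma 5 with $t=\log n$ to blocks $0,\dots,K$ in turn, conditionally on the earlier blocks. Outside an event of probability at most $(K+1)\{(\log n)^{-2}+n^{-c}\}=o(1)$, and as long as the iterates remain in $\mathcal B$, every sampling error is at most
$$
\xi_n=C^K(\log n)^2\sqrt{d/n}\le n^{-1/4}\le d^{-1/2}.
$$
Lemma 4 (ii) gives $|\delta_0|\le C(d^{-2/9}+\xi_n)\le d^{-1/5}$, and (6) gives
$$
|\delta_k|\le d^{-1/14}|\delta_{k-1}|+C(|e_k|+n^{-1}). \tag{7}
$$
By induction the iterates do remain in $\mathcal B$, and $|\delta_K|\le d^{-K/14}+C\xi_n\le C\xi_n$. Therefore
$$
|\hat\theta-\theta|\le|e_{K+1}|+Cd^{-1/13}\xi_n+n^{-1}.
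$$
The last block has $n(1-o(1))$ observations, $d^{-1/13}(\log n)^2\le1$, and $K\le16\log n/\log d$. Applying Lemma 5 to $e_{K+1}$ proves (4). ∎

**Proof of Theorem 2.** Now $K$ is bounded, and constants may depend on $\kappa_0$. Note that $d/m=o(n^{-1/2})$. By (7), Lemma 5 and $d^{-K/28}\le n^{-1/2}$, we have $|\delta_k|=O_p(\sqrt{d/m})$ for $k\ge K/2$.

Fix a deterministic unit vector $w$ and $k\ge K/2+1$, and condition on $b=b_{k-1}$. Let $\hat\lambda_b$ be the estimate of $\lambda_b=E[\pi_b'(S_b)]$. Then
$$
w^\top e_k=w^\top b(\hat\lambda_b-\lambda_b)+w^\top\Sigma^{-1}(\hat\Psi-\Psi)-w^\top\Sigma^{-1}(\hat\Sigma-\Sigma)\hat\Sigma^{-1}\hat\Psi .
$$
A variance bound gives $|w^\top\Sigma^{-1}(\hat\Sigma-\Sigma)|=O_p(\sqrt{d/m})$, and Lemmas 4 and 5 give $|\hat\Psi|=O_p(\sqrt{d/m})$. So the last term is $O_p(d/m)$.

The first two terms are a rational function of the block averages of
$$
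W^j,\quad YW^j,\quad VW^j,\quad (w^\top\Sigma^{-1}X^r)W^j\quad(j\le2K),\qquad (w^\top\Sigma^{-1}X^r)Y .
$$
These are boundedly many scalar variables. They have bounded fourth moments and are Lipschitz in $b$ as elements of $L^2$. The only denominator is the determinant of the estimated Gram matrix of $h_0(S_b),\dots,h_K(S_b)$, whose population value is bounded below by Lemma 4 (i). A second-order expansion therefore yields
$$
w^\top e_k=\hat E[\psi_{b,w}]+O_p(d/m), \tag{8}
$$
where $E\psi_{b,w}=0$, $\|\psi_{b,w}\|_4\le C$ and $\|\psi_{b,w}-\psi_{\beta,w}\|_2\le C|b-\beta|$. In particular, $w^\top e_k=O_p(m^{-1/2})$.

Iterating the first bound in (6), which is allowed because $K-7\ge K/2$, gives
$$
\hat\theta-\theta=e_{K+1}+\sum_{i=1}^7\lambda^{-i}J^ie_{K+1-i}+\lambda^{-7}J^8\delta_{K-7}+O_p(d/m).
$$
The matrix $J$ is deterministic and $\|J\|_{\rm op}\le d^{-1/13}$. After multiplication by $v^\top$, the sum is $O_p(d^{-1/13}m^{-1/2})$ and the next term is $O_p(d^{-8/13}\sqrt{d/m})$. Both are $o_p(n^{-1/2})$. By (8),
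$$
v^\top(\hat\theta-\theta)=\hat E[\psi_{\beta,v}]+o_p(n^{-1/2}),
$$
where the average is over the last block.

It remains to bound $\sigma_n^2=E\psi_{\beta,v}^2$ from below. The functional $v^\top T(\beta)$ is linear in the response. It equals $E[Y\alpha]$ for a function $\alpha$ of $(X,X^r)$ such that $\psi_{\beta,v}-Y\alpha$ depends only on $(X,X^r)$. Conditioning on $(X^*,\epsilon,\epsilon^r)$ gives $\sigma_n^2\ge E[\alpha^2]/L$. Now replace $Y$ by $v^\top X^*$ in this functional. By (11) and the bound that follows it, $E[\alpha\,v^\top X^*]=1+O(\Lambda\rho)$. Hence $E[\alpha^2]\ge c$, and Lyapunov's theorem completes the proof. ∎

## Appendix B. Lemmas

Taking $B=vv^\top$ and $B=I$ in Assumption M (2), and conditioning to handle cross products, gives
$$
\|v^\top Z\|_p\le Cp|v|,\qquad \big\||Z|^2-E|Z|^2\big\|_p+\|Z^\top\tilde Z\|_p\le Cp^2\sqrt d, \tag{9}
$$
where $\tilde Z$ is an independent copy of $Z$. In Lemmas 1 and 2 we have $E|Z|^2=d$. The use of two copies in the next proof follows Diaconis and Freedman (1984) and Hall and Li (1993).

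**Lemma 1.** *Under Assumption M, suppose $F_k=0$ for all $k<l$ and $|F(x)|\le \bar F(1+|x|)^l$ for all $x$. Then, for $j+l\ge1$,*
$$
\int\big|E[Z^{\otimes j}F(\beta^\top Z)]\big|^2d\nu(\beta)\le \bar F^2\{C(j+l)^3\}^{j+l}d^{(j-l)/2}.
$$

*Proof.* Let $\Gamma$ be the $2\times2$ Gram matrix of $(Z,\tilde Z)$ divided by $d$. Put $\Delta=\Gamma-I$ and $r=\|\Delta\|_{\rm op}$. By Fubini's theorem the integral equals $E[(Z^\top\tilde Z)^jk(\Gamma)]$, where $k(\Gamma)=E[F(U_1)F(U_2)]$ for $U\sim N(0,\Gamma)$. We claim that
$$
|k(\Gamma)|\le \bar F^2(Clr)^l .
$$
For $l=0$ or $r>1/4$, this follows from the growth bound on $F$.

Otherwise, for complex $z$ with $|z|r\le1/4$, let
$$
\ell_z(x)=\det(I+z\Delta)^{-1/2}\exp\big(-x^\top\{(I+z\Delta)^{-1}-I\}x/2\big).
$$
Then $|\ell_z(x)|\le\frac43e^{|x|^2/6}$. For independent standard normal $N_1,N_2$, the function $z\mapsto E[F(N_1)F(N_2)\ell_z(N_1,N_2)]$ is thus analytic and bounded by $3\|F\|_\gamma^2$. It equals $k(\Gamma)$ at $z=1$.

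The coefficient of $z^i$ in $\ell_z$ is a polynomial in $x$ of degree at most $2i$. If $i<l$, each of its monomials has degree below $l$ in one of the two variables. So the function vanishes to order $l$ at zero, and the Schwarz lemma gives $|k(\Gamma)|\le3\|F\|_\gamma^2(4r)^l$. Since $\|F\|_\gamma^2\le \bar F^2(Cl)^l$, the claim follows.

Finally, $|Z^\top\tilde Z|\le dr$, and $\|r\|_p\le Cp^2/\sqrt d$ by (9). ∎

**Lemma 2.** *Under Assumption M, $\nu(\mathcal R^c)\le e^{-M/2}$.*

*Proof.* We discard $O(M^2)$ sets, each of measure at most $e^{-M}$. The first is $\{|\beta|\notin[1/2,2]\}$. Lemma 1, hypercontractivity in $\beta$ with $p=M$, and Markov's inequality allow us to assume
$$
|E[Z^{\otimes j}h_l(\beta^\top Z)]|\le\Lambda^{j+l}d^{(j-l)/4}\qquad(0\le j,l\le M). \tag{10}
$$
This gives (R2), and (R3) for $l\ge3$.

For $F$ as in (R4), we have $|F_{>M}(x)|\le C^M(1+|x|)^{M+1}$. Lemma 1 with $l=M+1$ and $j\le1$ bounds the relevant second moments by $\Lambda^Md^{-M/2}$. Markov's inequality gives (R4).

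For (R1), write $b=\beta+\delta$. By Taylor's formula, $h_l(b^\top Z)$ is a sum of the terms $(\delta^\top Z)^jh_{l-j}(\beta^\top Z)$, $0\le j\le l$, with coefficients at most $M^{j/2}$. We can bound the mean of each term by (10), or by Cauchy–Schwarz and (9). The better of the two bounds is
$$
\Lambda^ld^{-j/5}\min\{1,d^{(2j-l)/4}\}\le\Lambda^ld^{-l/10},
$$
which gives (R1).

It remains to prove (R3) for $l=1,2$. Let $\tau$ be a symmetric 3-tensor with $|\tau(\cdot,\cdot,v)|\le\bar\tau|v|$ for all $v$, and let $B_1,\dots,B_d$ be its matrix slices. Symmetry gives $v^\top(\sum_iB_i^2)v=|\tau(\cdot,\cdot,v)|^2$. Hence, by Wick's formula,
$$
\int\operatorname{tr}\{\tau(\cdot,\cdot,\beta)^4\}\,d\nu\le3d^{-2}\operatorname{tr}\Big\{\Big(\sum_iB_i^2\Big)^2\Big\}\le3\bar\tau^4/d .
$$
Let $\tau_3,\tau_4$ be the third and fourth cumulant tensors of $X^*$. By Assumption M (2) and Cauchy–Schwarz, $|\tau_3(B,v)|\le C|B||v|$ and $|\tau_4(B,\tilde B)|\le C|B||\tilde B|$ for all matrices $B,\tilde B$. The display therefore applies to $\tau_3$ with $\bar\tau=C$, and to $\tau_4(\cdot,\cdot,\cdot,y)$ with $\bar\tau=C|y|$.

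Put $P_1(\beta)=\tau_3(\cdot,\cdot,\beta)$ and $P_2(\beta)=\tau_4(\cdot,\cdot,\beta,\beta)$. For an independent copy $\tilde\beta$,
$$
P_2(\beta)-P_2(\tilde\beta)=\tau_4(\cdot,\cdot,\beta+\tilde\beta,\beta-\tilde\beta),
$$
and $\beta\pm\tilde\beta$ are independent. Also $|\int P_2\,d\nu|=|\tau_4(\cdot,\cdot,I)|/d\le C/\sqrt d$. Jensen's inequality for the Schatten 4-norm now gives $\int|P_i^2|^2d\nu=\int\operatorname{tr}(P_i^4)\,d\nu\le C/d$ for $i=1,2$. By hypercontractivity applied to $P_i^2$, we may assume $\|P_i\|_{\rm op}\le\Lambda d^{-1/4}$. The matrices in (R3) are $P_1$ and $P_2/\sqrt2+\mu_2\Sigma$, and $|\mu_2|\le\rho^2$. ∎

**Lemma 3.** *Under Assumption I, $\beta$ is regular.*

*Proof.* For complex $w$ with $\max_j|w_j|\le c$, independence and (9) give
$$
E[e^{w^\top Z}]=\exp\Big\{w^\top\operatorname{Var}(Z)w/2+\sum_jr_j(w_j)\Big\},\qquad |r_j^{(i)}(x)|\le C|x|^{3-i}\quad(i\le2).
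$$
For $b\in\mathcal B$ we have $|b^\top\operatorname{Var}(Z)b-1|\le Cd^{-1/5}$ and $\sum_j|b_j|^3\le Cd^{-2/5}$. Put $R=d^{1/10}$. The formula and its first two derivatives in $w$ show that, for $1\le|z|\le R$,
$$
|E[e^{zb^\top Z-z^2/2}]|\le C,\qquad |E[X^*e^{zS-z^2/2}]-z\Sigma\beta|\le C|z|^4d^{-2/5},
$$
$$
\|E[X^*X^{*\top}e^{zS-z^2/2}]-\Sigma-z^2\Sigma\beta\beta^\top\Sigma\|_{\rm op}\le C|z|^5d^{-2/5}.
$$
Cauchy's estimates on $|z|=R$ give (R1) and $|\eta_l|\le\rho^l$ for $2\le l\le M$. On $|z|=\sqrt M$ they give the rest of (R2), and (R3).

For (R4), let $U$ be $1$ or $X_j^*$, and let $\phi$ be the standard normal density. Let $D_U$ be the density of the signed measure $E[U;S\in\cdot\,]$ minus $\phi\sum_{l\le M}E[Uh_l(S)]h_l$. Then $E[UF_{>M}(S)]=\int FD_U$. The Fourier transform of $D_U$ is $e^{-t^2/2}$ times the Taylor remainder after degree $M$ of $E[Ue^{zS-z^2/2}]$ at $z=\mathrm it$. For $|t|\le R/2$ it is at most $CRe^{-t^2/2}(|t|/R)^{M+1}$.

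On $|t|>R/2$ we bound the two parts of $D_U$ separately. The transform of the Hermite sum has $L^2$ norm at most $e^{-cR^2}$ there. For the other part, $|E[Ue^{\mathrm itS}]|\le C\prod_{i\ne j}|\varphi_i(\beta_it)|$, where $\varphi_i$ is the characteristic function of $X_i^*$. A variable with bounded density and variance satisfies $|\varphi_i(x)|\le e^{-c\min(x^2,1)}$ (Statulevičius, 1965). Apply this to all factors but one with $|\beta_i|\ge1/(2\sqrt d)$, and apply Plancherel's theorem to that one. The resulting $L^2$ norm is at most $Cd^{1/4}e^{-cR^2}$.

Thus $\|D_U\|_{L^2(dx)}\le Cd^{-M/11}$. Since $|F(x)|\le C2^M(1+|x|)^{M+1}$, the part of $\int FD_U$ over $|x|\le M^2$ is at most $\Lambda^Md^{-M/11}$. By (9), the rest is at most $\Lambda^Me^{-cM^2}$. Summing over the $d+1$ choices of $U$ proves (R4). ∎

**Lemma 4.** *Let $\beta$ be regular and $b\in\mathcal B$.*

*(i) $\frac12\|q\|_\gamma^2\le E[q(b^\top Z)^2]\le2\|q\|_\gamma^2$ for all polynomials $q$ of degree at most $M/2$.*

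*(ii) $|\lambda-g_1|\le C\rho$, $\ |\Sigma^{-1}E[X^*Y]-g_1\beta|\le Cd^{-2/9}$, and $|T(\beta)-\theta|+|\Psi(\beta)|\le n^{-1}$.*

*(iii) The first two derivatives of $T$ and $\Psi$ along unit vectors are at most $CK^{c_0}$ on $\mathcal B$, where $c_0$ is absolute. Moreover, $\|J\|_{\rm op}\le\Lambda\rho$.*

*Proof.* (i) The product $h_jh_k$ is orthogonal to $h_l$ for $l<|j-k|$. By (5) and (R1),
$$
|E[(h_jh_k)(b^\top Z)]-1\{j=k\}|\le2(M\rho)^{\max(1,|j-k|)}.
$$
The row sums of these errors are $o(1)$, which proves (i). Below, $G(b)$ denotes the Gram matrix of $h_0(S_b),\dots,h_K(S_b)$.

(ii) The first two bounds follow by expanding $g'$ and $g$ up to degree $M$ and using (R1), (R2), (R4), $\eta_0=0$ and $\eta_1=\Sigma\beta$.

For the third, let $r=g-\pi_\beta$. Then
$$
\Psi(\beta)=E[X^*r(S)],\qquad T(\beta)-\theta=\Sigma^{-1}\Psi(\beta)-\beta E[r'(S)].
$$
The normal equations read $G(\beta)(r_k)_{k\le K}=-(y_k)_{k\le K}$, where $y_k=E[(h_kg_{>K})(S)]$. The function $h_kg_{>K}$ is orthogonal to $\mathcal P_{K-k}$ and differs from $gh_k$ by an element of $\mathcal P_M$. By (5), its $l$th Hermite coefficient is at most $CM^l$ for $l\le M$. Put $\varrho=10M\rho$. Since $e^{-M}\le\varrho^{K+1}$, (R1) and (R4) give $|y_k|\le C\varrho^{K+1-k}$.

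Equip $\mathbb R^{K+1}$ with the norm $\max_k|x_k|/\varrho^{K+1-k}$. By the display in (i), the operator norm of $G(\beta)-I$ is then at most
$$
2M\rho+2\sum_{i\ge1}(M\rho)^i(\varrho^i+\varrho^{-i})=\tfrac29+o(1).
$$
Hence $|r_k|\le C\varrho^{K+1-k}$ for $k\le K$, while $|r_k|=|g_k|\le C$ for $k>K$. By (R4),
$$
E[X^*r(S)]=\sum_{l=1}^Mr_l\eta_l+O(e^{-M}),\qquad E[r'(S)]=\sum_{l=1}^{M+1}\sqrt l\,r_l\mu_{l-1}+O(e^{-M}).
$$
Both $|\eta_l|$ and $|\mu_{l-1}|$ are at most $C\rho^{l-1}$. So both expressions are at most $C\varrho^K\le Cd^{-K/14}=o(n^{-1})$.

(iii) For $q\in\mathcal P_K$, part (i) applied to $q^2$ and hypercontractivity give $\|q(S_b)\|_4\le C3^{K/2}\|q\|_\gamma$. For a unit vector $v$ and $i\le2$, Hölder's inequality then gives
$$
\|(v^\top X^*)^iq(S_b)\|_2\le\|(v^\top X^*)^i\|_{4K}\,\|q(S_b)\|_2^{1-1/K}\,\|q(S_b)\|_4^{1/K}\le CK^2\|q\|_\gamma .
$$
Thus, for $k\le K$, the $L^2$-valued maps $b\mapsto h_k(S_b)$ and $b\mapsto h_k'(S_b)$ have first and second directional derivatives bounded by $CK^4$. The coefficients of $\pi_b$, and the maps $\Psi$ and $T$, are formed from these by inner products, sums over $K+1$ indices and inversion of $G(b)$. Since $\|G(b)^{-1}\|_{\rm op}\le2$ and $|E[X^*U]|\le C\|U\|_2$ for any scalar $U$, the derivative bounds follow.

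To bound $J$, define $\mathcal Df=E[\nabla f(X^*)-\Sigma^{-1}X^*f(X^*)]$. Then
$$
T(b)=\Sigma^{-1}E[X^*Y]+\mathcal D[\pi_b(b^\top x)]. \tag{11}
$$
The vector $\mathcal D[h_l(\beta^\top x)]=\sqrt l\,\mu_{l-1}\beta-\Sigma^{-1}\eta_l$ vanishes for $l\le1$ and has norm at most $\Lambda\rho$ for $2\le l\le K$. Likewise,
$$
\mathcal D[(v^\top x)h_l(\beta^\top x)]=\mu_lv+\sqrt l\,(\eta_{l-1}^\top v)\beta-\Sigma^{-1}E[X^*X^{*\top}h_l(S)]v
$$
vanishes for $l=0$ and has norm at most $\Lambda\rho$ for $1\le l\le K$, by (R1)–(R3). Here, for $l=2$, the two terms $\sqrt2\beta\beta^\top\Sigma v$ cancel. Differentiating (11) gives
$$
Jv=\mathcal D[\dot\pi(\beta^\top x)]+\mathcal D[(v^\top x)\pi_\beta'(\beta^\top x)],
$$
where $\dot\pi$ is the derivative of $\pi_b$ along $v$. Since $\|\dot\pi\|_\gamma+\|\pi'_\beta\|_\gamma\le\Lambda$, we obtain $|Jv|\le\Lambda\rho$. ∎

**Lemma 5.** *Let $\beta$ be regular and $b\in\mathcal B$. On a block of size $n_1\ge m$ and for $t\ge1$, with probability at least $1-t^{-2}-n^{-c}$ we have $\|\hat\Sigma^{-1}\|_{\rm op}\le2L$ and*
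$$
|\hat T(b)-T(b)|+|\hat\Psi(b)-\Psi(b)|\le tC^K\sqrt{d/n_1}.
$$
*The same bound holds for $|\hat\theta_0-\Sigma^{-1}E[X^*Y]|$.*

*Proof.* We have $E|\hat\Sigma-\Sigma|^2\le Cd^2/m\le n^{-c}$, which gives the bound on $\hat\Sigma^{-1}$. With $\theta_0=\Sigma^{-1}E[X^*Y]$, the last claim follows by applying Chebyshev's inequality to the average in $\hat\theta_0-\theta_0=\hat\Sigma^{-1}\hat E[X^r(Y-X^\top\theta_0)]$.

For truncated power series, use the submultiplicative norm $\|\sum_kf_kz^k\|_*=\sum_{k\le2K}|f_k|K^{k/2}$. By (R1),
$$
E[e^{zS_b}]=e^{z^2/2}(1+f),\qquad \Phi_1=e^{s^2z^2/2}(1+\tilde f),\qquad \|f\|_*,\|\tilde f\|_*\le\tfrac12 .
$$
So $1/\Phi_1$ and $H=E[e^{zS_b}]/\Phi_1$ have norm at most $C^K$.

Lemma 4 (i) gives $\|W^k\|_4\le(CK)^{k/2}$ for $k\le2K$, and hence $\sum_{k\le2K}\|W^k\|_4K^{k/2}/k!\le C^K$. It follows that $\|\Phi_U\|_*\le C^K$ for $U\in\{1,Y,V,X^r\}$. It also follows that
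$$
D=\sum_U\|\hat\Phi_U-\Phi_U\|_*+|\hat E[X^rY]-E[X^*Y]|+|(\hat\Sigma-\Sigma)\Sigma^{-1}\Psi(b)|
$$
satisfies $\|D\|_2\le C^K\sqrt{d/n_1}$, where we used $|\Psi(b)|\le C$. In particular, $D\le n^{-1/8}$ outside an event of probability $n^{-c}$. In that case $C^KD=o(1)$ for every fixed $C$.

A Neumann series now gives $\|\hat\Phi_V/\hat\Phi_1-\Phi_V/\Phi_1\|_*\le C^KD$. Integration has operator norm at most $\sqrt K$, and
$$
\hat H=H\exp\Big\{-\int_0^z(\hat\Phi_V/\hat\Phi_1-\Phi_V/\Phi_1)\Big\}.
$$
Therefore $\|\hat\Phi_U\hat H-\Phi_UH\|_*\le C^KD$.

By (3), for $q\in\mathcal P_{2K}$ and $U\in\{1,Y,X^r\}$, the moment $E[Uq(S_b)]$ is the sum over $k$ of $q^{(k)}(0)$ times the $k$th coefficient of $\Phi_UH$. Since $|q^{(k)}(0)|\le\sqrt{2K+1}\,(2K)^{k/2}\|q\|_\gamma$, this moment is estimated with error at most $C^KD\|q\|_\gamma$.

Apply this to $h_k$, $h_k'$ and $h_jh_k$ with $j,k\le K$, all of which have $\|\cdot\|_\gamma\le3^K$. As $\|G(b)^{-1}\|_{\rm op}\le2$, the errors in the coefficients of $\pi_b$, in $E[\pi_b'(S_b)]$ and in $\Psi(b)$ are at most $C^KD$. Finally, $|(\hat\Sigma^{-1}-\Sigma^{-1})\Psi(b)|\le2LD$. Chebyshev's inequality for $D$ completes the proof. ∎

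## Appendix C. Proof of Theorem 3

We construct a small change in the regressor density that cancels the effect of moving $\beta$, except at high frequencies. The measurement error damps those frequencies. We then hide the change in a random density drawn independently of $\beta$. Notation introduced here is local to this appendix, and constants may depend on $(Q,\kappa)$.

**Construction.** Let $D=\lfloor c_1k_n\rfloor$ and $\omega=\sqrt D/200$, with $c_1\le 1$. Suppose first that $\omega$ exceeds a large constant.

Let $E_0$ and $\|\cdot\|_p$ refer to the reference model in which $X^*=x\sim N(0,I)$, and put $O=(X,X^r)$. Let $\mathcal V$ be the space of even polynomials on $\mathbb R^d$ of degree at most $D$, with orthonormal basis $e_1,\dots,e_r$ under $E_0$. Since $D\le d$,
$$
\log r\le D\log(2ed/D)\le c_1\{2+\log(2/c_1)\}\log n .
$$
We can thus choose $c_1$ so small that
$$
re^{10D}\le n^{(1-2\kappa)/2}. \tag{12}
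$$

Let $Y\in\{-1,1\}$ have conditional mean $g(\beta^\top X^*)$, and define
$$
g(s)=\tfrac14(\sin s+e^{-\omega}\sin\omega s),\qquad P(s)=-2e^{\omega}\cos s\,\sin\omega s .
$$
The cancellation we need is
$$
4(Pg+g')(s)=\cos s\cos2\omega s+\omega e^{-\omega}\cos\omega s-e^\omega\sin2s\sin\omega s . \tag{13}
$$
Thus $P$ and $Pg+g'$ are sums of boundedly many exponentials $e^{\mathrm i\zeta s}$ with $\omega/2\le|\zeta|\le3\omega$ and coefficients at most $e^\omega$.

Let $\mathcal G=\{0.9\le|\beta|\le1.1\}$, so that $\nu(\mathcal G)\to1$. Let $p$ be the Taylor polynomial of $P$ of degree $D-1$, which is odd, and let $S=\beta^\top x$. On $\mathcal G$,
$$
\|(P-p)(S)\|_8\le2e^\omega(2.2\,\omega\sqrt{8D})^D/D!\le e^{-D},\qquad \|p(S)\|_8\le3e^\omega .
$$

For $\xi\in\mathcal V$, give $X^*$ the density
$$
f_\xi=1+\psi(\xi)-E_0\psi(\xi),\qquad \psi(s)=\tfrac1{10}\sin10s,
$$
relative to $N(0,I)$. It is even and lies in $[0.8,1.2]$. Hence $X^*$ is centered, and Assumption M (1)–(3) hold for large $L$.

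The prior draws $\beta\sim\nu$ and, independently, $\xi=e^{-2D}r^{-1/2}\sum_iN_ie_i$ with i.i.d. standard normal $N_i$. Write $\mathbb E$ for the prior expectation. Let $t=e^{c_2\omega^2}/\sqrt n\le e^D/\sqrt n$, with $c_2\le1$ chosen below. For $y\in[-t,t]^d$, set
$$
\beta_y=\beta+y,\qquad \xi_y=\xi+1_{\mathcal G}\,(y^\top x)\,p(S)\in\mathcal V,\qquad f_y=f_{\xi_y},\qquad g_y=g(\beta_y^\top x).
$$

**Step 1: the shift barely changes the prior.** Given $\beta$, the shift from $\xi$ to $\xi_y$ has squared Mahalanobis length at most $Cre^{4D+2\omega}t^2d$. The shift from $\beta$ to $\beta_y$ has squared Mahalanobis length at most $t^2d^2$. Both tend to zero by (12). So the law of $(\beta_y,\xi_y)$ is within $o(1)$ of the prior in total variation, uniformly in $y$.

**Step 2: the shift barely changes the data.** Relative to a fair sign times the reference law of $O$, one observation has density
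$$
\ell_y=E_0[f_y|O]+Y\,E_0[f_yg_y|O]\ge0.4 .
$$
Write $\partial_j=\partial/\partial y_j$ and $w=x_jP(S)$. We have $|\psi(s)|\le|s|$, $|\psi'(s)-1|\le10|s|$ and $|g''|\le1$. On $\mathcal G$, Hölder's inequality therefore gives
$$
\|\partial_jf_y-w\|_2+\|\partial_j(f_yg_y)-x_j(Pg+g')(S)\|_2\le C(\varepsilon_y+|E_0w|), \tag{14}
$$
where $\varepsilon_y=e^\omega(\|\xi_y\|_4+|y|)+e^{-D}$. By hypercontractivity, $\mathbb E\|\xi\|_4^2\le3^De^{-4D}$. Also, $\|\xi_y-\xi\|_4\le Ce^\omega|y|$, and $|y|^2\le t^2d\le e^{-8D}$ by (12). Hence $\mathbb E\varepsilon_y^2\le Ce^{-D}$.

Let $\Delta$ be the difference of two conditionally independent draws of $x_1$ given $(X_1,X_1^r)$ in the reference model. The vector $(x_1,X_1,X_1^r)$ has a density, so $\Delta\neq0$ almost surely. Independence across coordinates gives
$$
\big\|E_0[x_je^{\mathrm i\zeta S}|O]\big\|_2^2\le\prod_{i\ne j}E\cos(\zeta\beta_i\Delta).
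$$
For $\zeta^2\le9\omega^2\le d$, the $\nu$-mean of the right side is
$$
\big(Ee^{-\zeta^2\Delta^2/(2d)}\big)^{d-1}\le e^{-c\zeta^2}.
$$
Combine this with (13), (14) and $|E_0w|\le\|E_0[w|O]\|_2$. For some $c_3\in(0,1)$ and all $y$ and $j$,
$$
\mathbb E\big[1_{\mathcal G}\|\partial_j\ell_y\|_2^2\big]\le Ce^{2\omega-c\omega^2}+Ce^{-D}\le e^{-c_3\omega^2}.
$$

Take two adjacent vertices of $\{-t,t\}^d$ and integrate along the edge between them. The $\chi^2$ divergence between the two laws of one observation, multiplied by $1_{\mathcal G}$, has prior mean at most $Ct^2e^{-c_3\omega^2}$. Choose $c_2=c_3/4$. By Pinsker's inequality, the total variation distance between the two laws of the whole sample has prior mean at most
$$
\nu(\mathcal G^c)+Ce^{-c_3\omega^2/4}\le0.1 .
$$

**Step 3: reduction to testing.** Draw $y$ uniformly from $\{-t,t\}^d$, generate the data from $(\beta_y,\xi_y)$, and reveal $(\beta,\xi)$. By Step 2, any guess of the sign of $y_j$ errs with probability at least $0.45$. This is Assouad's argument (Tsybakov, 2009, Section 2.7). Consequently, any rule makes more than $d/10$ sign errors with probability at least $0.35/0.9>0.38$.

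The average derivative is $\theta_y=\lambda_y\beta_y$. On $\mathcal G$,
$$
1\ge\lambda_y\ge\tfrac14\big(e^{-|\beta_y|^2/2}-0.2-1.2\,\omega e^{-\omega}\big)\ge\tfrac1{20}.
$$
Given $\tilde\theta$, put $\tilde b=\tilde\theta|\beta|^2/(\beta^\top\tilde\theta)$, or $\tilde b=0$ if the denominator vanishes. Guess that $y$ has the signs of $\tilde b-\beta$. If $\mathcal G$ holds and $|\tilde\theta-\theta_y|\le c_4t\sqrt d$, then
$$
|\tilde b-\beta-y|\le C\big(|\beta^\top y|+c_4t\sqrt d\big).
$$
The number of sign errors is at most $|\tilde b-\beta-y|^2/t^2$, and $\beta^\top y=O_p(t)$. For small $c_4$ this number is at most $d/10$, outside an event of probability $o(1)$. Therefore
$$
P\big(|\tilde\theta-\theta_y|>c_4t\sqrt d\big)\ge0.38-o(1).
$$
By Step 1, the same bound holds under the original prior, in which $\xi$ is independent of $\beta$. So some fixed $\xi$ gives a $\nu$-averaged error probability of at least $1/3$. Since $t\sqrt d\ge e^{ck_n}\sqrt{d/n}$, this proves the theorem when $\omega$ is large.

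If instead $\omega$ is below the constant required above, then $k_n$ is bounded. Take $g(s)=\frac14\sin s$, $f_y\equiv1$ and $t=c/\sqrt n$ with $c$ small. Then $\|\partial_j\ell_y\|_2\le1$, which replaces the derivative bound in Step 2. The remaining arguments give the lower bound $c\sqrt{d/n}$. Decreasing $c$ completes the proof. ∎
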